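\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\low}{\tilde{\Phi}_{\mathrm{low}}}
\newcommand{\bigO}{\mathcal{O}}

\title{\LARGE\bf A Short Convergence Proof for\\ Two-point Gradient-free Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback optimization uses measurements to drive a plant to a good operating point. Mehrnoosh and Bianchin showed that, on a sufficiently fast plant, a two-point random gradient-free controller reaches $\epsilon$-stationarity in $\bigO(\epsilon^{-1})$ iterations. Their proof rests on the theory of Gaussian smoothing. We give a self-contained proof made of two applications of Taylor's inequality and one Gaussian moment identity. It yields a sharper bound on a stepsize range four times as large, and it recovers their parameter-selection theorem with the printed constants. An example shows that one constant in their order estimate must depend on the stepsize.
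\end{abstract}

\section{Introduction}

A model-free feedback controller has to minimize a steady-state cost that it never observes exactly, because every measurement is taken during a transient. The controller of Mehrnoosh and Bianchin~\cite{MB} measures the cost at the current input and at a Gaussian perturbation of it. It then moves along the perturbation by an amount proportional to the difference. Their main result, \cite[Thm.~3.1]{MB}, bounds the average squared gradient along the closed loop, and \cite[Thm.~3.2]{MB} turns this bound into a choice of parameters. This paper gives a short proof of both.

\textit{Related works.}
The proof in~\cite{MB} follows Nesterov and Spokoiny~\cite{NS} and shows descent for a smoothed cost. From~\cite{NS} it takes the mean of the ideal gradient estimator, a bound on its second moment, and a comparison of the smoothed and true gradients. A further lemma bounds the vector error caused by the plant. We know of no other proof for this controller. The later work~\cite{RB} studies a different, direct-search controller.

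Smoothing is known to be avoidable in static optimization, and we borrow the way to avoid it: compare the finite difference with a directional derivative. The closest arguments are the pathwise descent inequalities of Kozak et al.~\cite[Prop.~4.3]{KMRTV}, for directions of fixed length, and of Ye~\cite[Lemma~1]{Ye}, for a stepsize divided by the squared length of the direction. Neither covers Gaussian directions with a constant stepsize. That case is treated for static objectives in~\cite[App.~E]{EBZS} and~\cite[App.~B.7]{PTJ}, and the former already has an error floor quadratic in the dimension. Viewing a noisy difference quotient as an inexact directional derivative is an idea used in~\cite{DGG}. Completing the square against the error is standard for biased gradient methods~\cite{AS}.

\textit{Contributions.}
We reduce the closed-loop analysis to one scalar inequality and one expectation. The plant transient and the Taylor remainder both perturb only the scalar that multiplies the search direction, so we treat them as a single error. The change in cost is then bounded by a polynomial in that direction, whose mean follows from homogeneity. No lemma on the bias or second moment of the gradient estimator is needed, and there is no normalization or truncation of the direction. Both error terms of~\cite{MB} improve by a factor of the order of the input dimension.

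\textit{Organization.}
Section~\ref{sec:problem} recalls the setting, and Section~\ref{sec:method} states the controller and the theorems. The proofs are in Section~\ref{sec:analysis}. Section~\ref{sec:example} contains the example, and Section~\ref{sec:concl} gives closing comments. The Appendix compares our bound with the explicit inequality in~\cite{MB}.

\section{Problem formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t,d),\qquad y_t=z(x_t,d),
\end{equation}
with input $u_t\in\real^p$ and an unknown constant disturbance $d$. Its performance is measured by a loss $\Phi(u,y)$. All maps are Borel, and $x_0,u_0$ are deterministic. The hypotheses are those of~\cite{MB}.

\begin{assumption}[\textbf{\textit{Steady state}}]\label{as:plant}
Each constant input $u$ has a unique equilibrium $x_{\rm ss}(u,d)$, which is globally exponentially stable. The maps $x_{\rm ss}(\cdot,d)$ and $z(\cdot,d)$ are Lipschitz.
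\end{assumption}

The steady-state output and the cost to be minimized are
\[
h(u,d)=z(x_{\rm ss}(u,d),d),\qquad \obj(u)=\Phi(u,h(u,d)).
\]

\begin{assumption}[\textbf{\textit{Transients}}]\label{as:mu}
For some $\mu\ge0$, the bound $\|y_{t+1}-h(u_t,d)\|^2\le\mu$ holds at all times, whatever the inputs.
\end{assumption}

\begin{assumption}[\textbf{\textit{Cost}}]\label{as:cost}
The cost $\obj$ is Lipschitz, has an $L$-Lipschitz gradient, and satisfies $\obj\ge\low$. The loss $\Phi$ is $M_\Phi$-Lipschitz in $y$.
\end{assumption}

Our proofs use Assumption~\ref{as:plant} only to define $h$, and they do not use the Lipschitz continuity of $\obj$ itself.

\section{The Two-point Controller and Its Guarantees}\label{sec:method}

Fix $\eta,\delta>0$ and let $v_0,v_2,v_4,\dots$ be independent $\mathcal N(0,I_p)$ vectors. For even $t$, the controller~\cite[Alg.~1]{MB} sets
\begin{equation}\label{eq:alg}
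\begin{aligned}
u_{t+1}&=u_t+\delta v_t,\\
q_t&=\big(\Phi(u_{t+1},y_{t+2})-\Phi(u_t,y_{t+1})\big)/\delta,\\
u_{t+2}&=u_t-\eta q_tv_t .
\end{aligned}
\end{equation}
One iteration takes two plant steps. As in~\cite[Sec.~IV-A]{MB}, stationarity is measured at the even times:
\[
G_T=\frac1T\sum_{k=0}^{T-1}E\big[\|\nabla\obj(u_{2k})\|^2\big],\qquad T\ge1 .
\]
Write $\Delta=\obj(u_0)-\low$ and
\[
\theta=2L\eta(p+4),\qquad
R=\frac{L^2\delta^2p(p+2)}{2}+\frac{8M_\Phi^2\mu}{\delta^2}.
\]
The statements in~\cite{MB} also mention $\obj_\delta(u)=E[\obj(u+\delta v)]$, where $v\sim\mathcal N(0,I_p)$. We keep this function only to reproduce them.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant}--\ref{as:cost} hold and let $\theta<1$. For all $\delta>0$ and $T\ge1$, the loop \eqref{eq:plant}--\eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
(1-\theta)\,G_T\le\frac{2\Delta}{\eta T}+(1+\theta)R .
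\end{equation}
In particular, let $\eta<1/(8L(p+4))$ and $\delta\le\sqrt{2\epsilon_\Phi/(Lp)}$. Then $|\obj_\delta-\obj|\le\epsilon_\Phi$ everywhere, and
\begin{align}
G_T={}&\bigO\Big(\frac1{T\eta(1-\eta p)}\Big)+\bigO\Big(\frac{\eta\delta^2p^3}{1-\eta p}\Big)\notag\\
&+\bigO(\delta^2p^3)+\bigO\Big(\frac{\mu p\eta}{\delta^2(1-\eta p)}\Big).\label{eq:order}
\end{align}
The implied constants depend only on $L$, $M_\Phi$, $\Delta$ and, in the last term, a positive lower bound on $\eta p$.
\end{theorem}

The second assertion is \cite[Thm.~3.1]{MB}, with the dependence of the constants made explicit. As there, $\bigO$ compares absolute values.

\begin{remark}\label{rem:constants}
Estimate \eqref{eq:order} thus holds for every admissible stepsize. For the stepsize of the next theorem, $\eta p\ge1/(80L)$, so the constants are also independent of $p$. They cannot be taken uniform as $\eta\to0$: Section~\ref{sec:example} shows that this reading of \eqref{eq:order} is false. The explicit inequality proved in~\cite[eq.~(23)]{MB} has $2L\eta+1$ where the last numerator in \eqref{eq:order} has $\eta$. The Appendix recovers that inequality for all admissible $\eta$.
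\end{remark}

The next result is \cite[Thm.~3.2]{MB}. Its parameters are unchanged, and we express them through
\begin{gather*}
c_1=128L(p+4)\big(\obj_\delta(u_0)-\low\big),\\
c_2=(p+6)^3+(p+4)^2,\qquad c_3=\frac{2M_\Phi^2p(8p+33)}{p+4}.
\end{gather*}
Here $M_\Phi,\mu>0$, so that the prescribed $\delta$ is positive.

\begin{theorem}\label{thm:tuning}
Let Assumptions~\ref{as:plant}--\ref{as:cost} hold, let $\epsilon,\epsilon_\Phi>0$, and take
\[
\eta=\frac1{16L(p+4)},\qquad \delta^4=\frac{2c_3\mu}{L^2c_2}.
\]
Assume that $\mu\le\min\{\mu_1,\mu_2\}$, where
\[
\mu_1=\frac{\epsilon^2}{8L^2c_2c_3},\qquad \mu_2=\frac{2c_2\epsilon_\Phi^2}{c_3p^2}.
\]
Then $G_T\le\epsilon$ whenever $T\ge2c_1/\epsilon$, and $|\obj_\delta-\obj|\le\epsilon_\Phi$.
\end{theorem}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Instrumental results}

We use two classical facts. Integrating $\nabla\obj$ along a segment gives Taylor's inequality,
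\begin{equation}\label{eq:taylor}
\big|\obj(u+w)-\obj(u)-\langle\nabla\obj(u),w\rangle\big|\le\tfrac L2\|w\|^2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
If $v\sim\mathcal N(0,I_p)$ and $P$ is a homogeneous polynomial of degree $j$, then $E[\|v\|^2P(v)]=(p+j)E[P(v)]$.
\end{lemma}

\begin{proof}
By linearity, assume that $P(v)=\prod_i (v^{(i)})^{j_i}$. A standard normal $\xi$ has $E[\xi^{n+2}]=(n+1)E[\xi^n]$, so $E[(v^{(i)})^2P(v)]=(j_i+1)E[P(v)]$. Sum over $i$.
\end{proof}

In particular, $E[\|v\|^2]=p$ and $E[\|v\|^4]=p(p+2)$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an even $t$, write $v=v_t$, and split the measured slope as
\[
q_t=s+r,\qquad s=\langle\nabla\obj(u_t),v\rangle .
\]
By Assumptions~\ref{as:mu} and~\ref{as:cost}, each of the two measurements in $q_t$ is within $M_\Phi\sqrt\mu$ of the corresponding value of $\obj$. Hence \eqref{eq:taylor} with $w=\delta v$ gives $|r|\le L\delta\|v\|^2/2+2M_\Phi\sqrt\mu/\delta$, and so
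\[
r^2\le\rho:=\frac{L^2\delta^2}{2}\|v\|^4+\frac{8M_\Phi^2\mu}{\delta^2}.
\]
It follows that $-2q_ts=r^2-s^2-q_t^2\le\rho-s^2$ and $q_t^2\le2(\rho+s^2)$. Now \eqref{eq:taylor} with $w=-\eta q_tv$ gives
\begin{align}
\tfrac2\eta\big(\obj(u_{t+2})&-\obj(u_t)\big)\le-2q_ts+L\eta\|v\|^2q_t^2\notag\\
&\le\rho-s^2+2L\eta\|v\|^2(\rho+s^2).\label{eq:path}
\end{align}
The plant state does not appear in the last line, so it does not matter how the transient depends on $v$.

Let $E_t$ denote expectation given the earlier directions, which determine $u_t$. Then $E_t[\rho]=R$ and $E_t[s^2]=\|\nabla\obj(u_t)\|^2$. Moreover, $\rho+s^2$ is a sum of nonnegative homogeneous polynomials in $v$, of degrees $4$, $0$ and $2$. By Lemma~\ref{lem:gauss}, the last term of \eqref{eq:path} has conditional mean at most $\theta E_t[\rho+s^2]$. Therefore
\begin{multline}\label{eq:step}
E_t[\obj(u_{t+2})]+\tfrac\eta2(1-\theta)\|\nabla\obj(u_t)\|^2\\
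\le\obj(u_t)+\tfrac\eta2(1+\theta)R .
\end{multline}
Take full expectations, which are finite by induction because $\obj\ge\low$. Summing over $t=0,2,\dots,2T-2$ and dividing by $\eta T/2$ proves \eqref{eq:main}.

It remains to put this in the form used in~\cite{MB}. Averaging \eqref{eq:taylor} over $w=\delta v$ gives, for every $\delta>0$,
\begin{equation}\label{eq:close}
|\obj_\delta-\obj|\le L\delta^2p/2,
\end{equation}
which is at most $\epsilon_\Phi$ in the stated range. The condition on $\eta$ reads $\theta<1/4$, so \eqref{eq:main} yields
\[
G_T\le\frac{8\Delta}{3\eta T}+\frac52L^2\delta^2p^2+\frac{40M_\Phi^2}{3\eta p}\cdot\frac{\mu p\eta}{\delta^2}.
\]
This implies \eqref{eq:order}, since $|1-\eta p|\le\max\{1,1/(8L)\}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tuning}}

The choice of $\delta$ and the bound $\mu\le\mu_1$ give
\[
c_2L^2\delta^2=2c_3\mu/\delta^2=L\sqrt{2c_2c_3\mu}\le\epsilon/2 .
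\]
We have $c_3\ge16M_\Phi^2$, and $c_2\ge24p(p+4)$ because $(p+6)^2\ge24p$. Thus
\begin{equation}\label{eq:budget}
L^2\delta^2p(p+4)\le\epsilon/48,\qquad M_\Phi^2\mu/\delta^2\le\epsilon/64 .
\end{equation}
Hence $R\le13\epsilon/96$. By \eqref{eq:close} and $T\ge\max\{1,2c_1/\epsilon\}$,
\[
\frac{2\Delta}{\eta T}\le\frac{c_1}{4T}+16L^2\delta^2p(p+4)\le\frac\epsilon8+\frac\epsilon3=\frac{11\epsilon}{24}.
\]
As $\theta=1/8$, inequality \eqref{eq:main} gives
\[
G_T\le\frac87\cdot\frac{11\epsilon}{24}+\frac97\cdot\frac{13\epsilon}{96}=\frac{67\epsilon}{96}<\epsilon .
\]
Finally, $\mu\le\mu_2$ is equivalent to $L\delta^2p/2\le\epsilon_\Phi$, so \eqref{eq:close} gives the last claim. \hfill$\blacksquare$

\begin{remark}
The conclusion $G_T\le\epsilon$ holds for any $\delta$ satisfying \eqref{eq:budget}. Such a $\delta$ exists as soon as $\mu\le\epsilon^2/(3072L^2M_\Phi^2p(p+4))$. This threshold has order $p^{-2}$, whereas $\mu_1$ has order $p^{-4}$.
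\end{remark}

\section{An Example}\label{sec:example}

We show that the constants in \eqref{eq:order} cannot be independent of all of $T,\eta,\delta$, even for one fixed plant. Let $p=1$ and $\Phi(u,y)=y$, and consider
\[
x_{t+1}=\big(u_t,\,x_t^{(1)}\big),\qquad
y_t=\sin\operatorname{med}\big(0,x_t^{(1)},x_t^{(2)}\big),
\]
where $\operatorname{med}$ is the median of three numbers. The dynamics are linear with a nilpotent state matrix, the equilibrium is $(u,u)$, and the output map is Lipschitz. Thus $\obj(u)=\sin u$, and Assumptions~\ref{as:plant}--\ref{as:cost} hold with $\mu=4$ and $L=M_\Phi=1$.

Start from $u_0=0$. If $u_t=0$ at an even time $t$, then $x_{t+1}$ and $x_{t+2}$ each have a zero coordinate. So $y_{t+1}=y_{t+2}=0$, which gives $q_t=0$ and $u_{t+2}=0$. By induction, $G_T=\cos^20=1$ for all $T,\eta,\delta$. With uniform constants, however, the right side of \eqref{eq:order} would vanish on letting $T\to\infty$, then $\eta\to0$, then $\delta\to0$.

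\section{Conclusions}\label{sec:concl}

The guarantees of~\cite{MB} follow by averaging the scalar inequality \eqref{eq:path} and telescoping. The resulting error floor has order $\delta^2p^2+\mu/\delta^2$, and a smaller stepsize cannot in general remove the part due to the plant. Like the original proof, ours relies on the uniform transient bound of Assumption~\ref{as:mu}.

\appendix
\subsection{Comparison with the explicit bound}

This comparison is not needed for either theorem. Put $\Delta_\delta=\obj_\delta(u_0)-\low\ge0$. For $\theta<1/4$, the inequality obtained in~\cite[eq.~(23)]{MB} is
\begin{align}
G_T\le{}&\frac{4\Delta_\delta}{\eta T(1-4\theta)}+\frac{12L^3\eta\delta^2(p+4)^3}{1-4\theta}\notag\\
&+\frac{8M_\Phi^2\mu p(2L\eta+1)}{\delta^2(1-4\theta)}+\frac{L^2\delta^2(p+6)^3}{2}.\label{eq:old}
\end{align}
To recover it, we first note that
\[
(1-\theta)G_T\le2\Delta\min\{L,1/(\eta T)\}+(1+\theta)R .
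\]
For $L\eta T\ge1$ this is \eqref{eq:main}. For $L\eta T<1$, inequality \eqref{eq:taylor} with $w=-\nabla\obj(u)/L$ gives $\|\nabla\obj\|^2\le2L(\obj-\low)$, and \eqref{eq:step} gives $E[\obj(u_{2k})]-\low\le\Delta+k\eta(1+\theta)R/2$. Together these yield $G_T\le2L\Delta+(1+\theta)R$, as required.

Inserting $\Delta\le\Delta_\delta+L\delta^2p/2$ from \eqref{eq:close}, and using $\theta<1/4$ in the $\delta^2$ terms, we get
\[
G_T\le\frac{2\Delta_\delta}{\eta T(1-\theta)}+\frac{1+\theta}{1-\theta}\,\frac{8M_\Phi^2\mu}{\delta^2}+\frac{L^2\delta^2p(5p+18)}{6}.
\]
Since $(1+\theta)(1-4\theta)\le1-\theta$, these three terms are at most the first, third and fourth terms of \eqref{eq:old}, respectively.

\end{document}
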